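# How Much Memory Do Constrained MDPs With Additive And Multiplicative Utilities Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of memory states needed for near-optimal control of a finite-horizon constrained Markov decision process (CMDP) with $d$ multiplicative utilities and arbitrary additive ones. For a fixed number of criteria, horizon $T$ and accuracy $\varepsilon$, the worst-case answer is $\min\{(T/\varepsilon)^{d/2},\varepsilon^{-d}\}$. This is sharp up to a constant when $T\le1/\varepsilon$, and up to a power of $\log(1/\varepsilon)$ otherwise. The bounds do not involve the numbers of states and actions or the size of the additive costs, and purely additive constraints are met exactly. The policy for long horizons rounds the running products at random to lattices adapted to the value function.

## I. INTRODUCTION

This paper concerns CMDPs in which every criterion is the expectation of a sum of stage-wise costs plus a product of stage-wise factors. Kumar, Bhat, Kavitha and Hemachandra [1] optimize such criteria over Markov policies. They attach one random bit to each product, require the policy to ignore these bits, and obtain a bilinear program. Markov policies can, however, be far from optimal among all policies. Recording the running products exactly removes the loss, but the number of values to record can grow exponentially with the horizon. We ask what lies between these two augmentations:

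*How many values must the augmented variable take if the policy may use it and has to come within $\varepsilon$ of the best history-dependent policy?*

Augmenting the state by accumulated costs is classical [2], [3], and [4] applies it to a linear plus exponential utility of a single total reward. Reference [5] discretizes the accumulated reward on a uniform grid whose size grows with the horizon. Reference [6] studies the memory needed to keep time, which is free in our model. We know of no earlier matching bounds for the question above.

We show that, with $d$ products, the required memory grows like $(T/\varepsilon)^{d/2}$ until $T$ reaches $1/\varepsilon$. It then stays at $\varepsilon^{-d}$, up to logarithms, however long the horizon is.

The upper bound for short horizons combines the pruning of affine functions in dynamic programming [7] with Dudley's approximation argument [8]. Our main contributions are the horizon-free upper bound and the matching lower bound.

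- The upper bound starts from randomized counting [9] and shapes its rounding lattices by Macbeath regions [10]. Counting such regions through polar volumes is an idea from polytope approximation [11].
- The lower bound uses a potential similar in outline to that of Wang [12] for deterministic worst-case counting. Ours applies to randomized machines on random inputs, the setting of the coin problem [13].

### Epidemics

In the lock-down example of [1], an additive economic cost is traded against the probability $\mathbb E[\exp(-\sum_t\Lambda_tX_t)]$ that an individual escapes infection. Here $X_t$ is the number of infected individuals and $\Lambda_t$ is the contact rate. The best decision can depend on past exposure, which $X_t$ does not reveal. By our result, $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ memory states suffice to come within $\varepsilon$ of the escape probability of any policy, at no greater expected economic cost. This holds for every population size and every number of time slots.

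## II. MODEL FORMULATION AND PROBLEM STATEMENT

Fix finite state and action spaces $\mathcal X,\mathcal A$, a transition law $Q$, an initial state $s$ and a horizon $T$. For $0\le i\le K$ and a history-dependent randomized policy $\pi$, let

$$
w_i^\pi=\mathbb E_s^\pi\Big[\sum_{t=0}^{T-1}r_{t,i}+\alpha_i\prod_{t=0}^{T-1}f_{t,i}\Big].
$$

Stage-wise functions are always evaluated at $(X_t,A_t,X_{t+1})$. The $r_{t,i}$ and $\alpha_i$ are real and, as in [1], the factors are normalized so that $0\le f_{t,i}\le1$. The problem is

$$
\min_\pi w_0^\pi\quad\text{subject to}\quad w_i^\pi\le b_i,\quad 1\le i\le K.\tag{$P$}
$$

Let $d\ge1$ be the number of nonzero $\alpha_i$. Throughout, $C$ and $c$ denote positive constants depending only on $d$, and $|\cdot|$ is the Euclidean norm.

An **$N$-state policy** maintains a variable $Z_t\in\{1,\dots,N\}$, with $Z_0$ possibly random. It draws $A_t$ from a distribution depending on $(t,X_t,Z_t)$. It then draws $Z_{t+1}$ from a distribution depending on $(t,X_t,Z_t,A_t,X_{t+1})$.

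A policy $\sigma$ **$\varepsilon$-matches** $\pi$ if

$$
w_i^\sigma\le w_i^\pi+\varepsilon|\alpha_i|\qquad(0\le i\le K).
$$

Errors are thus measured on the scale of the normalized multiplicative terms. We seek the least $N$ for which every policy is $\varepsilon$-matched by an $N$-state policy.

### A. Comparison and Special Cases

• *Markov policies* are the case $N=1$, and they do not suffice even for $K=0$ and $\alpha_0=1$. Let a fair coin set the running product to $0$ or $1$, and let the two branches then merge. Offer an action that costs $1/2$ and has factor $0$. Every Markov policy has value $1/2$, whereas the optimum is $1/4$.

• *Repeating the bit of [1]* gives a first horizon-free bound. For each product keep $n$ bits, initially equal to $1$, each of which survives epoch $t$ independently with probability $f_t$. Let $\bar Z_t$ be the surviving fraction and put $D_t=\bar Z_t-\prod_{u<t}f_u$. Under any policy,

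$$
\mathbb ED_{t+1}^2\le\mathbb ED_t^2+\mathbb E[\bar Z_t-\bar Z_{t+1}]/n,
$$

so $\mathbb E|D_T|\le n^{-1/2}$. Under a policy $\pi$ that ignores the bits, $\mathbb ED_T=0$. By [14], some Markov policy on the states augmented with the $d$ counts has the same state-action marginals as $\pi$. Hence $O(\varepsilon^{-2d})$ states suffice. Our results show that the right order is the square root of this number.

## III. AUGMENTED MDP AND MAIN RESULTS

We first describe an unconstrained MDP to which $(P)$ will be reduced, and then state the two main results.

### A. Augmented MDP

Taking logarithms turns the products into sums of nonnegative increments. Fix a small $\varepsilon>0$ and put $L=\log(1/\varepsilon)$. Consider real costs $r_t$, increments $c_t\in[0,\infty)^d$, and a $C^2$ function $\varphi:\mathbb R^d\to\mathbb R$ with

$$
|\varphi|\le1,\quad|\nabla\varphi|\le1,\quad\|\nabla^2\varphi\|_{\rm op}\le1,\quad\varphi(\ell)=\varphi(\ell\wedge L).\tag{1}
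$$

Here $\ell\wedge L$ is the coordinatewise minimum. A fixed policy started at $(t,x)$ has the *cost function*

$$
J(\ell)=\mathbb E\Big[\sum_{u=t}^{T-1}r_u+\varphi\Big(\ell+\sum_{u=t}^{T-1}c_u\Big)\Big].
$$

This function inherits the last three properties in (1). Let $V_t(x,\ell)$ be its minimum over all policies. Then $V_T=\varphi$ and

$$
V_t(x,\ell)=\min_a\sum_{x'}Q(x'|x,a)\big[r_t+V_{t+1}(x',\ell+c_t)\big].\tag{2}
$$

As a minimum of cost functions, $V_t(x,\cdot)$ is $1$-Lipschitz and depends only on $\ell\wedge L$. For the same reason, $V_t(x,\ell)-|\ell|^2/2$ is concave. Define

$$
G_{t,x,\ell}(h)=2V_t(x,\ell)-V_t(x,\ell+h)-V_t(x,\ell-h)+2|h|^2,
$$

$$
\mathcal M_t(x,\ell)=\{h:G_{t,x,\ell}(h)\le\varepsilon\}.
$$

The function $G$ is the second difference of the convex function $U=|\cdot|^2-V_t(x,\cdot)$. It is even and convex, with $|h|^2\le G(h)\le2|h|+2|h|^2$. So $\mathcal M_t(x,\ell)$ is a symmetric convex body, and

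$$
\{|h|\le\varepsilon/4\}\subset\mathcal M_t(x,\ell)\subset\{|h|\le\sqrt\varepsilon\}.\tag{3}
$$

We call it the *Macbeath region* at $(t,x,\ell)$.

### B. Main Results

**Theorem 1.** Let $0<\varepsilon\le1/2$. In every instance of $(P)$, every policy is $\varepsilon$-matched by an $N$-state policy with

$$
N\le C(K+2)\min\Big\{\Big(\frac T\varepsilon\Big)^{d/2},\ \Big(\frac{\log^4(1/\varepsilon)}{\varepsilon}\Big)^{d}\Big\}.
$$

**Theorem 2.** Let $d\ge1$, $T\ge3$ and $0<\varepsilon\le1/2$. There is an instance of $(P)$ with $K=d-1$ and all $\alpha_i=1$, and an optimal policy $\pi$, such that every $N$-state policy that $\varepsilon$-matches $\pi$ has

$$
N\ge c\min\Big\{\Big(\frac T\varepsilon\Big)^{d/2},\ \Big(\frac1\varepsilon\Big)^{d}\Big\}.
$$

## IV. ALGORITHM

We now construct the horizon-free policy for the augmented MDP.

The following one-dimensional picture motivates it. Unbiased rounding with spacing $h$, along a monotone path of bounded length, accumulates variance of order $h$ regardless of the number of steps. To keep the error inside a Macbeath region of radius $\rho$, the spacing should therefore be about $\rho^2$. Where the value function has curvature $q$, this spacing is about $\varepsilon/q$. Since the total curvature is bounded, about $1/\varepsilon$ points are needed. The difficulty is that the regions change with time and state, and each change of lattice adds error.

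A *box* is a set $B=\{\sum_js_je_j:|s_j|\le\rho_j\}$, with $e_1,\dots,e_d$ orthonormal and all $\rho_j>0$. Two symmetric convex bodies are *$\gamma$-close* if each lies in $\gamma$ times the other. The next lemma is proved in the Appendix.

**Lemma 1.** There is a countable family $\mathcal B$ of boxes such that, for every symmetric convex body $\mathcal M$:

1. some $B\in\mathcal B$ satisfies $B\subset\mathcal M\subset4dB$;
2. the number of members of $\mathcal B$ that are $\gamma$-close to $\mathcal M$ is bounded in terms of $d$ and $\gamma$.

Fix the following constants, which depend only on $d$:

$$
\nu=1+3\cdot2^d,\qquad\lambda=8\nu,\qquad a_0=d\log(8d\nu),
$$

$$
\mu=(4d)^de^{2a_0+4},\qquad\Delta=\log\mu+d\log(2\lambda\nu)+2.
$$

Assume $\varepsilon\le\lambda^{-2}$, and put

$$
\Gamma=dL+2\Delta,\quad\delta=\frac1{15\Gamma},\quad\theta=\frac\delta{2\lambda},\quad\eta=\frac{\theta^2}{20d^2L\Delta},\quad D=[0,L+2]^d.
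$$

Note that $cL^{-3}\le\eta\le\theta/2$.

Write $\mathcal M=\mathcal M_t(x,\ell)$. At $(t,x,\ell)$, a box $B\in\mathcal B$ is

- **fresh** if $B\subset\mathcal M\subset4dB$;
- **admissible** if $B\subset\lambda\mathcal M$ and $\operatorname{vol}\mathcal M\le\mu\operatorname{vol}B$.

Fresh boxes are admissible. By (3), admissible boxes have all $\rho_j\le1$.

The lattice of $B$ is $\Lambda_B=\{\sum_jn_j\eta\rho_j^2e_j:n\in\mathbb Z^d\}$. To *round* a point to $\Lambda_B$, move each of its coordinates in the basis $(e_j)$ to one of the two neighbouring multiples of $\eta\rho_j^2$. Do this independently across coordinates, preserving the mean.

**Algorithm 1 (adaptive lattice policy).** Start with $\ell=0$ and a box $B$ that is fresh at $(0,s,0)$. At each epoch $t<T$, in state $x$:

1. Round $\ell$ to $p\in\Lambda_B$ and store $Z_t=(B,p)$.
2. Take an action attaining the minimum in (2) at $(t,x,p)$, and observe $x'$.
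3. Set $\ell\leftarrow p+v$, where $v_i=\min\{c_{t,i},(L+1-p_i)^+\}$.
4. If $\operatorname{dist}(\ell,D)>1$, enter an absorbing memory state. From then on, follow a Markov policy that minimizes the expected remaining additive cost.
5. Otherwise, if $B$ is not admissible at $(t+1,x',\ell)$, replace it by a fresh box.

Choices among actions or fresh boxes are made by fixed rules. The possible values of $Z_t$ are numbered separately for each $(t,x)$, as the definition of an $N$-state policy permits.

### Complexity comparison

The table lists numbers of memory states for fixed $d$ and $K$.

| Augmentation | Memory states |
|---|---|
| Exact running products | up to exponential in $T$ |
| Uniform grid of mesh of order $\varepsilon/T$ (cf. [5]) | $O((T/\varepsilon)^d)$ |
| Repeated bits (Section II-A) | $O(\varepsilon^{-2d})$ |
| Theorem 1 | $O(\min\{(T/\varepsilon)^{d/2},(L^4/\varepsilon)^d\})$ |
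| Any augmentation, in the worst case (Theorem 2) | $\Omega(\min\{(T/\varepsilon)^{d/2},\varepsilon^{-d}\})$ |

## V. PROOF OF THEOREMS

Both theorems follow from three results, which are proved in the Appendix. The first is the guarantee for Algorithm 1.

**Theorem 3.** Suppose that (1) holds and $\varepsilon\le\lambda^{-2}$. Then Algorithm 1 uses at most $C(L^4/\varepsilon)^d$ memory states, and its cost function satisfies $J(0)\le V_0(s,0)+4\varepsilon$.

The second concerns the scalar problem

$$
\min_\pi\mathbb E_s^\pi\Big[\sum_tr_t+\sum_{i=1}^dy_i\prod_tf_{t,i}\Big],\qquad\sum_i|y_i|\le1.\tag{$S$}
$$

**Proposition 1.** For $0<\varepsilon\le1$, problem $(S)$ has an $\varepsilon$-optimal policy with at most $C(T/\varepsilon)^{d/2}$ states.

The third concerns machines that add random vectors. Let $S_0$ be uniform on $\{0,\dots,R-1\}^d$. Independently, let $\xi_1,\dots,\xi_n$ be i.i.d. and uniform on the set $\Xi$ consisting of $0$ and the $2d$ signed coordinate vectors. An *$N$-state machine* chooses its initial state from $S_0$, updates its state on reading each $\xi_t$, and outputs a bounded vector $\hat S$ from its last state. All these steps may be randomized and time-dependent. Put

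$$
\kappa=\frac1{256d(2d+1)},\qquad C_1=(4\sqrt d/\kappa+1)^d.
$$

**Proposition 2.** If $n\ge0$ and $N\le R^d/(2C_1)$, then $S=S_0+\sum_t\xi_t$ satisfies $\mathbb E|\hat S-S|^2\ge\kappa(n+1)/2$.

**Proof of Theorem 1.** We first apply Theorem 3 to $(S)$. Let $\psi(u)$ be $e^{-u}$ times a smooth $[0,1]$-valued cutoff that equals $1$ on $[0,L-1]$ and vanishes outside $(-1,L)$. We can arrange $|\psi|,|\psi'|,|\psi''|\le C_0$ for an absolute constant $C_0$. With $c_{t,i}=\min\{-\log f_{t,i},L\}$,

$$
\Big|\prod_tf_{t,i}-\psi\Big(\sum_tc_{t,i}\Big)\Big|\le e\varepsilon.
$$

Indeed, the two terms agree if the sum is at most $L-1$, and otherwise both lie in $[0,e^{1-L}]$.

Apply Theorem 3 with costs $r_t/C_0$ and $\varphi(\ell)=\sum_iy_i\psi(\ell_i)/C_0$. The resulting policy is $(4C_0+2e)\varepsilon$-optimal for $(S)$. Rescaling $\varepsilon$ and using Proposition 1, we find that $(S)$ always has an $\varepsilon$-optimal $N_0$-state policy, where

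$$
N_0=\big\lceil C\min\{(T/\varepsilon)^{d/2},(L^4/\varepsilon)^d\}\big\rceil.
$$

Now let $\mathcal W\subset\mathbb R^{K+1}$ be the compact set of vectors $w^\sigma$ of $N_0$-state policies. Put $\bar w_i=w_i^\pi+\varepsilon|\alpha_i|$. For each $g\in\mathbb R_+^{K+1}$, some $w\in\mathcal W$ satisfies $g\cdot w\le g\cdot\bar w$. To see this, divide the criterion $g\cdot w^\sigma$ by $\sum_ig_i|\alpha_i|$, which gives a problem of the form $(S)$. If that sum vanishes, the criterion is additive and a Markov policy is optimal.

By separation, some point of $\operatorname{conv}\mathcal W$ is coordinatewise at most $\bar w$. By Carathéodory's theorem, this point is a mixture of at most $K+2$ points of $\mathcal W$. Choose one of the corresponding policies at random at time $0$ and store its index. ∎

**Proof of Theorem 2.** Put $c_1=\kappa/(16de^6)$. For $\varepsilon>c_1$ the claim is trivial after decreasing $c$. Otherwise, define

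$$
n+1=\min\{T-2,\lfloor c_1/\varepsilon\rfloor\},\qquad R=\big\lceil\sqrt{c_1(n+1)/\varepsilon}\,\big\rceil.
$$

Then $0\le n\le R$ and $R^2\varepsilon<4c_1(n+1)$. We index the $d$ criteria by the coordinates of $\mathbb R^d$.

*The instance.* The state space is the disjoint union of $\{s\}$, $\{0,\dots,R-1\}^d$ and $\Xi$. Whatever the actions, $X_1=S_0$ is uniform on the grid, and all later states are independent and uniform on $\Xi$. Write $\xi_t=X_{t+2}$ for $1\le t\le n$. The action space is $\{1-e^{-j/R}:j=0,\dots,3R\}^d$. Set

$$
f_{0,i}=e^{-S_{0,i}/R},\qquad f_{t+1,i}=e^{-(1+\xi_{t,i})/R}\quad(1\le t\le n),
$$

$$
f_{T-1,i}=a_i,\qquad r_{T-1,i}=(1-a_i)^2/2.
$$

All other factors are $1$ and all other costs are $0$.

Before the last epoch, the $i$-th product is $F_i=e^{-(S_i+n)/R}\in[e^{-3},1]$. Completing the square gives

$$
w_i^\sigma=\mathbb E[F_i-F_i^2/2]+\tfrac12\mathbb E^\sigma(1-A_{T-1,i}-F_i)^2.
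$$

The policy $\pi$ that takes $A_{T-1,i}=1-F_i$ minimizes all criteria at once. It is optimal for $(P)$ with $b_i=w_i^\pi$.

*The bound.* Suppose that an $N$-state policy $\varepsilon$-matches $\pi$. Put $\hat S_i=-R\log(1-A_{T-1,i})-n$. The logarithm is $e^3$-Lipschitz on $[e^{-3},1]$, so

$$
\mathbb E|\hat S-S|^2\le2de^6R^2\varepsilon<\kappa(n+1)/2.
$$

The pairs $(X_{t+2},Z_{t+2})$, $0\le t\le n$, are the states of a $(2d+1)N$-state machine with output $\hat S$. Proposition 2 gives $(2d+1)N>R^d/(2C_1)$. Since $n+1\ge\min\{T/3,c_1/(2\varepsilon)\}$, the theorem follows. ∎

## CONCLUSIONS

When additive and multiplicative utilities are combined, near-optimal control needs memory. For $d$ products, about $\varepsilon^{-d}$ states suffice at every horizon, and this many can already be necessary at horizon $1/\varepsilon$. Theorem 3 extends the upper bound to every utility of accumulated nonnegative costs that satisfies (1). For long horizons, our upper and lower bounds differ by a factor of order $\log^{4d}(1/\varepsilon)$, which we have not removed. The results concern the size of the policy, and we make no claim about the time needed to construct it.

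## VI. APPENDIX

**Proof of Lemma 1.** Take a maximal family of boxes in which no two are $2$-close. By John's theorem, every symmetric convex body $\mathcal M$ satisfies $E\subset\mathcal M\subset\sqrt d\,E$ for some centred ellipsoid $E$. The box $B_0$ whose half-sides are the semi-axes of $E/\sqrt d$ satisfies $B_0\subset\mathcal M\subset dB_0$. By maximality, some member of the family is $2$-close to $B_0/2$. This member satisfies part 1.

For part 2, map $E$ linearly to the unit ball. The boxes in question become bodies lying between the balls of radii $1/\gamma$ and $\gamma\sqrt d$. Two such bodies at Hausdorff distance at most $1/\gamma$ are $2$-close. The set of all such bodies is compact by Blaschke's selection theorem, which bounds the number of boxes. Part 2 also implies countability. ∎

### A. Counting the memory states

Fix $(t,x)$ and let $U=|\cdot|^2-V_t(x,\cdot)$.

**Lemma 2.** Let $\|\cdot\|$ be the norm with unit ball $\mathcal M_t(x,\ell)$. There is $g_0\in\mathbb R^d$ such that, for all $h$,

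$$
U(\ell+h)-U(\ell)-g_0\cdot h\ge\frac{\varepsilon\|h\|}{d+1}-\varepsilon.
$$

**Proof.** Translate and subtract a supporting affine function, so that $\ell=0$ and $U\ge U(0)=0$. Convexity of $G$ gives $U(h)+U(-h)=G(h)\ge\varepsilon(\|h\|-1)$.

Consider a convex combination $\sum_{j=0}^dp_jh_j=0$, and let $h$ be a term $p_jh_j$ of largest norm. Apply convexity and $U(0)=0$ to that term and, separately, to the remaining terms. This gives

$$
\sum_jp_jU(h_j)\ge U(h)+U(-h)\ge\frac\varepsilon{d+1}\sum_jp_j\|h_j\|-\varepsilon.
$$

The convex envelope of a function on $\mathbb R^d$ is the infimum over convex combinations of $d+1$ points [15, Cor. 17.1.5]. So the envelope of $U-\varepsilon\|\cdot\|/(d+1)+\varepsilon$ is nonnegative at $0$. It is nowhere $+\infty$, and is therefore finite everywhere. Take $g_0$ to be a subgradient of this envelope at $0$. ∎

**Proposition 3.** Algorithm 1 can store at most $C(L/(\eta\varepsilon))^d$ different pairs $(B,p)$ at $(t,x)$.

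**Proof.** For each such pair, choose $\ell$ such that $\operatorname{dist}(\ell,D)\le1$, $B$ is admissible at $(t,x,\ell)$, and $p\in\ell+B$. Write $\mathcal M=\mathcal M_t(x,\ell)$.

First, $B$ and $\mathcal M$ are $C$-close. Indeed, suppose $h\in\mathcal M$ and $|h\cdot e_j|=m\rho_j$. Then $\mathcal M$ contains the double cone with apexes $\pm h$ over $(B/\lambda)\cap e_j^\perp$. This cone has volume $m\operatorname{vol}B/(d\lambda^{d-1})$, so $m\le d\lambda^{d-1}\mu$.

With $g_0$ from Lemma 2 and $\mathcal M^\circ$ the polar body, assign to the pair the set of slopes

$$
P(B,p)=g_0+\frac{\varepsilon}{2(d+1)}\mathcal M^\circ.
$$

Since $\operatorname{vol}B\cdot\operatorname{vol}B^\circ=4^d/d!$, we have

$$
\operatorname{vol}B\cdot\operatorname{vol}P(B,p)\ge c\varepsilon^d.\tag{4}
$$

For $g\in P(B,p)$, put $F(h)=U(\ell+h)-U(\ell)-g\cdot h$. Then $F(h)\ge\varepsilon\|h\|/(2d+2)-\varepsilon$. In particular, $-\varepsilon\le\min F\le0$, and $F(h)=G(h)-F(-h)\le2\varepsilon$ on $\mathcal M$.

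Let $S_g$ be the set on which $y\mapsto U(y)-g\cdot y$ is within $3\varepsilon$ of its minimum. This set depends only on $g$, and the preceding bounds give

$$
\ell+\mathcal M\subset S_g\subset\ell+8(d+1)\mathcal M.\tag{5}
$$

The vector $g$ is a subgradient of $U$ at some point $y\in S_g$. Hence $|g|\le2|y|+1\le CL$.

Now fix $g$ and consider all pairs with $g\in P(B,p)$. By (5), their boxes are $C$-close to the difference body $S_g-S_g$, so there are at most $C$ such boxes. For each of them, $p$ lies in $S_g+B$, which is contained in a translate of $CB$. This leaves at most $\prod_jC/(\eta\rho_j)\le C\eta^{-d}/\operatorname{vol}B$ choices of $p$. Therefore

$$
\sum_{(B,p)}\operatorname{vol}B\cdot\mathbf 1\{g\in P(B,p)\}\le C\eta^{-d}.
$$

Integrate over $|g|\le CL$ and use (4). ∎

### B. Bounding the loss

A *configuration* is a tuple $(t,x,\ell,B)$ as it stands before rounding. It is *terminal* if $t=T$ or $\operatorname{dist}(\ell,D)>1$. Otherwise we require $B$ to be admissible.

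Let $J$ be the cost function of Algorithm 1 run from a configuration. The policy is held fixed when the argument of $J$ varies. Define

$$
\mathrm{Reg}=J(\ell)-V_t(x,\ell).
$$

If $t=T$, then $\mathrm{Reg}=0$. At every other terminal configuration $\mathrm{Reg}\le2$, because $|\varphi|\le1$.

Fix a nonterminal configuration. Let $B'=B$ if $B$ is fresh, and $B'=B/\lambda$ otherwise. In both cases $B'\subset\mathcal M:=\mathcal M_t(x,\ell)$.

Run the algorithm, and write $\ell_u,p_u,v_u$ for its variables at epoch $u$. Put

$$
\zeta_u=\sum_{t\le j<u}(p_j-\ell_j),\qquad\bar\ell_u=\ell+\sum_{t\le j<u}v_j,
$$

so that $\ell_u=\bar\ell_u+\zeta_u$. Let $\mathcal F_u$ be the history just before the rounding at epoch $u$. Let $\tau$ be the first $u>t$ at which one of the following holds:

- the configuration is terminal;
- the original box $B$ is no longer admissible;
- $\zeta_u\notin(\theta/2)B$.

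A subscript $\tau$ refers to the configuration at that epoch, after any replacement of the box.

Up to time $\tau$, the process $\zeta_u$ is a martingale with increments in $(\theta/2)B$. Thus

$$
\zeta_u\in\theta B\subset(\delta/2)B',\qquad|\zeta_u|\le\delta\sqrt\varepsilon/2\qquad(u\le\tau).\tag{6}
$$

Whenever $u<\tau$ and $v_{u,i}>0$, we have $\ell_{u+1,i}\le L+1$ and hence $\bar\ell_{u+1,i}\le L+2$. Consequently,

$$
\sum_{t\le u<\tau}\|v_u\|_1\le d(L+3),\qquad\operatorname{dist}(\bar\ell_\tau,D)\le\operatorname{dist}(\ell,D).\tag{7}
$$

**Lemma 3.** The following hold.

1. $\mathbb P(\zeta_\tau\notin(\theta/2)B)\le1/\Delta$.
2. There is a random variable $Y\ge1$ with $\mathbb EY\le\nu$ and $B'\subset2Y\mathcal M_\tau$.
3. $\mathrm{Reg}\le(1+\delta)\mathbb E\,\mathrm{Reg}_\tau+2\delta\varepsilon$.

**Proof.** *Part 1.* Unbiased rounding to multiples of $h$ has variance at most $h$ times the distance to the nearest multiple. That distance is at most $1$ at epoch $t$, and at most $\|v_{u-1}\|_1$ for $t<u<\tau$. By (7),

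$$
\mathbb E(\zeta_\tau\cdot e_j)^2\le\eta\rho_j^2\big(1+d(L+3)\big)\le5dL\eta\rho_j^2.
$$

Chebyshev's inequality and a union bound give probability at most $20d^2L\eta/\theta^2=1/\Delta$.

*Two comparison inequalities.* If $v_{u,i}<c_{u,i}$, then $p_{u,i}+v_{u,i}\ge L+1$. Since the value function depends only on $\ell\wedge L$, equation (2) gives, for $u<\tau$ and $|h|\le1$,

$$
V_u(X_u,p_u+h)\le\mathbb E\big[r_u+V_{u+1}(X_{u+1},p_u+v_u+h)\mid\mathcal F_u,p_u\big].\tag{8}
$$

Equality holds for $h=0$. Write

$$
V=V_t(x,\ell),\qquad H_u(y)=\sum_{t\le j<u}r_j+V_u(X_u,y).
$$

By concavity of $V_u-|\cdot|^2/2$, a rounding raises the expected value of $V_u$ by at most half the total variance of that rounding. Summing the equality case of (8) and using (6), we obtain

$$
\mathbb EH_\tau(\ell_\tau)\le V+\tfrac12\mathbb E|\zeta_\tau|^2\le V+\delta^2\varepsilon/8.\tag{9}
$$

Next, let $m\ge0$ and $h\in\mathbb R^d$ satisfy $h+(m\delta/2)B'\subset B'$. We claim that

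$$
\mathbb E\big[H_\tau(\bar\ell_\tau+m\zeta_\tau+h)+H_\tau(\bar\ell_\tau+m\zeta_\tau-h)\big]\ge2V-2\varepsilon.\tag{10}
$$

For each vertex $b$ of $B'$, define

$$
q_b(y)=\prod_j\frac12\Big(1+\frac{y\cdot e_j}{b\cdot e_j}\Big).
$$

For $y\in B'$ these weights form a probability vector with mean $y$, and $q_{-b}(-y)=q_b(y)$.

The coordinates are rounded independently and without bias. So, by (6), $q_b(h+m\zeta_u)$ is a nonnegative martingale up to $\tau$. Its value at $u+1$ is determined by $(\mathcal F_u,p_u)$. Moreover, (8) with the offset $b-\zeta_{u+1}$, whose length is at most $2\sqrt\varepsilon\le1$, gives

$$
H_u(\bar\ell_u+b)\le\mathbb E\big[H_{u+1}(\bar\ell_{u+1}+b)\mid\mathcal F_u,p_u\big].
$$

It follows that $\sum_bq_b(h+m\zeta_u)H_u(\bar\ell_u+b)$ is a submartingale up to $\tau$.

For $y\in B'$ we have $\sum_bq_b(y)|b-y|^2\le\varepsilon$. Concavity of $V_\tau-|\cdot|^2/2$ therefore gives

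$$
H_\tau(\bar\ell_\tau+y)\ge\sum_bq_b(y)H_\tau(\bar\ell_\tau+b)-\varepsilon/2.
$$

By optional stopping,

$$
\mathbb EH_\tau(\bar\ell_\tau+m\zeta_\tau+h)\ge\sum_bq_b(h)V_t(x,\ell+b)-\varepsilon/2.
$$

Add the same inequality for $-h$. Since $b\in\mathcal M$, we have $V_t(x,\ell+b)+V_t(x,\ell-b)\ge2V-\varepsilon$. This proves (10).

*Part 2.* Take $m=1$ and let $h$ be a vertex of $B'/2$. By (9) and (10),

$$
\mathbb EG_\tau(h)\le\delta^2\varepsilon/4+2\varepsilon+2|h|^2\le3\varepsilon.
$$

Let $Y$ be the maximum of $1$ and the $2^d$ numbers $G_\tau(h)/\varepsilon$. Then $\mathbb EY\le\nu$. By convexity and $G_\tau(0)=0$, we have $G_\tau\le\varepsilon$ on $B'/(2Y)$.

*Part 3.* By (6) and the definition of $v_u$, the vectors $\bar\ell_\tau$ and $\ell+\sum_{t\le u<\tau}c_u$ differ only in coordinates where both are at least $L$. Hence

$$
J(\ell)=\mathbb E\Big[\sum_{t\le u<\tau}r_u+J_\tau(\bar\ell_\tau)\Big].
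$$

Put $y=\bar\ell_\tau+(1+1/\delta)\zeta_\tau$, so that $(1+\delta)\ell_\tau=\bar\ell_\tau+\delta y$. Since $\|\nabla^2J_\tau\|_{\rm op}\le1$, Taylor's formula at $\ell_\tau$ gives

$$
J_\tau(\bar\ell_\tau)\le(1+\delta)J_\tau(\ell_\tau)-\delta J_\tau(y)+\tfrac12(1+1/\delta)|\zeta_\tau|^2.
$$

The last term is at most $\delta\varepsilon/4$, and $J_\tau(y)\ge V_\tau(X_\tau,y)$. Therefore

$$
J(\ell)\le(1+\delta)\mathbb E\big[H_\tau(\ell_\tau)+\mathrm{Reg}_\tau\big]-\delta\,\mathbb EH_\tau(y)+\delta\varepsilon/4.
$$

Inequality (10) with $h=0$ and $m=1+1/\delta$ gives $\mathbb EH_\tau(y)\ge V-\varepsilon$. Together with (9), this proves part 3. ∎

To control the number of these phases, we use a potential. For a configuration with Macbeath region $\mathcal M$, let

$$
k=\log\frac{\operatorname{vol}\{|h|\le\sqrt\varepsilon\}}{\operatorname{vol}\mathcal M}.
$$

By (3), $0\le k\le dL$. Set $\Psi=0$ at terminal configurations. At the others, set $\Psi=k+\Delta$ if the box is fresh and $\Psi=k+2\Delta$ if it is not. Thus $0\le\Psi\le\Gamma$.

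**Lemma 4.** From every nonterminal configuration, $\mathbb E\Psi_\tau\le\Psi-1$.

**Proof.** Let $E$ be the event that the configuration at $\tau$ is nonterminal and $B$ is still admissible. By part 1 of Lemma 3, $\mathbb P(E)\le1/\Delta\le1/4$. Outside $E$, the configuration at $\tau$ is terminal or has a fresh box. By part 2 of Lemma 3,

$$
\Psi_\tau\le k+\Theta+\Delta+\Delta\mathbf 1_E,\qquad\Theta:=\log\frac{\operatorname{vol}\mathcal M}{\operatorname{vol}B'}+d\log(2Y)\ge0.\tag{11}
$$

Suppose that $B$ is not fresh initially. Jensen's inequality gives $\mathbb E\Theta\le\log\mu+d\log(2\lambda\nu)=\Delta-2$. Then (11) gives $\mathbb E\Psi_\tau\le k+2\Delta-1$, as required.

Suppose that $B$ is fresh initially. Then $\mathbb E\Theta\le a_0$. The event $B\not\subset\lambda\mathcal M_\tau$ requires $Y>4\nu$, so its probability is at most $1/4$. With probability at least $1/2$, therefore, either the configuration at $\tau$ is terminal or

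$$
\operatorname{vol}\mathcal M_\tau>\mu\operatorname{vol}B\ge e^{2a_0+4}\operatorname{vol}\mathcal M.
$$

In both cases $\Psi_\tau-\Psi\le-(2a_0+4)$, since $\Delta\ge2a_0+4$. Using (11) on the complementary event, we get

$$
\mathbb E\Psi_\tau-\Psi\le-(a_0+2)+a_0+1=-1.\qquad∎
$$

**Proof of Theorem 3.** The memory bound follows from Proposition 3 and $\eta\ge cL^{-3}$, with one further state for step 4.

For the loss, put $\omega(\ell)=(\sqrt\varepsilon+\operatorname{dist}(\ell,D))^2$. We show by backward induction on $t$ that every configuration satisfies

$$
\mathrm{Reg}\le2\omega(\ell)(1+\Psi/\Gamma).\tag{12}
$$

This holds at terminal configurations. At a nonterminal one, (6) and (7) give $\omega(\ell_\tau)\le(1+\delta)^2\omega(\ell)$. Since $\tau>t$, the induction hypothesis applies at $\tau$. Lemmas 3 and 4 then yield

$$
\mathrm{Reg}\le2\delta\varepsilon+2(1+\delta)^3\omega(\ell)\Big(1+\frac{\Psi-1}\Gamma\Big)\le2\omega(\ell)\Big(1+\frac{\Psi-1}\Gamma+15\delta\Big).
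$$

The second step uses $\varepsilon\le\omega(\ell)$, $(1+\delta)^3\le1+7\delta$ and $\Psi\le\Gamma$. As $15\delta=1/\Gamma$, this proves (12). At the initial configuration $\omega(0)=\varepsilon$, so $\mathrm{Reg}\le4\varepsilon$. ∎

### C. Short horizons

**Proof of Proposition 1.** Let $F$ be the minimum of finitely many affine functions with gradients in $[0,1]^d$, and let $0<\gamma\le1$. Following [8], we select at most $C\gamma^{-d/2}$ of these functions whose minimum is at most $F+\gamma$ on $[-1,1]^d$.

Take a $\sqrt\gamma$-net of $[-2,1]^d$ with at most $C\gamma^{-d/2}$ points. For a net point $z$, let $y_z$ maximize $F(y)-|y-z|^2/2$ over $\mathbb R^d$. Then $g_z=y_z-z$ is a supergradient of $F$ at $y_z$. It is therefore a convex combination of the gradients of at most $d+1$ functions active at $y_z$. Keep these functions.

Given $y\in[-1,1]^d$ with an active gradient $g$, choose $z$ within $\sqrt\gamma$ of $y-g$. Some kept function has value at $y$ at most

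$$
F(y_z)+g_z\cdot(y-y_z)\le F(y)+(g_z-g)\cdot(y-y_z)\le F(y)+\tfrac14|y-g-z|^2.
$$

This proves the selection claim.

Now let $W_t(x,y)$ be the optimal value of $(S)$ from $(t,x)$ with weight vector $y$. Then $W_T(x,y)=\sum_iy_i$ and

$$
W_t(x,y)=\min_a\sum_{x'}Q(x'|x,a)\big[r_t+W_{t+1}(x',(f_{t,i}y_i)_i)\big].
$$

Work backwards from $T$. At $(t,x)$, form all affine functions obtained from this recursion by choosing an action and, for each $x'$, one function kept at $(t+1,x')$. Their gradients lie in $[0,1]^d$. Select among them with $\gamma=\varepsilon/T$.

Multiplication by the factors maps $[-1,1]^d$ into itself, so the errors on this cube add up to at most $\varepsilon$. Use the kept functions as memory states. Each prescribes an action and the next memory states, and equals the cost of the policy so defined. Start from the function kept at $(0,s)$ that is smallest at the given $y$. ∎

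### D. Adding random vectors with little memory

**Proof of Proposition 2.** Run the machine from state $m$ at time $t$. Let $b_t(m)$ be the mean of $\hat S-\sum_{u>t}\xi_u$, and let $v_t(m)$ be the trace of its covariance. For $z\in\{0,\dots,R-1\}^d$, define

$$
\Phi_t(z)=\min_m\big[v_t(m)+\kappa|z-b_t(m)|^2\big],
$$

$$
g_t(m,z)=v_t(m)+\kappa|z-b_t(m)|^2-\Phi_t(z)\ge0.
$$

Let $\bar\Phi_t$ be the average of $\Phi_t$ over the grid. If $Z_0$ is the initial state of the machine, then

$$
\mathbb E|\hat S-S|^2=\mathbb E\big[v_0(Z_0)+|S_0-b_0(Z_0)|^2\big]\ge\bar\Phi_0.
$$

At most $3^dN\le R^d/2$ grid points lie within distance $1$ of some $b_n(m)$. Hence $\bar\Phi_n\ge\kappa/2$. It suffices to prove that $\bar\Phi_{t-1}\ge\bar\Phi_t+2\kappa$ for $1\le t\le n$.

Fix $z$, and let $m$ attain $\Phi_{t-1}(z)$. Take one step from $m$, with input $\xi$ and next state $m'$. Put $\mathbf e=b_t(m')-\xi-b_{t-1}(m)$. Then $\mathbb E\xi=\mathbb E\mathbf e=0$, and the law of total variance gives $v_{t-1}(m)=\mathbb Ev_t(m')+\mathbb E|\mathbf e|^2$. Consequently,

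$$
\begin{aligned}
\Phi_{t-1}(z)-\Phi_t(z)&=\mathbb E\big[g_t(m',z)+|\mathbf e|^2-\kappa|\xi+\mathbf e|^2\big]\\
&\ge\mathbb E\big[g_t(m',z)+\tfrac12|\mathbf e|^2\big]-2\kappa.
\end{aligned}\tag{13}
$$

Call $z$ *quiet* if the last expectation is at most $8\kappa$. For a quiet $z$, the corresponding conditional expectation given any value of $\xi$ is at most $8\kappa(2d+1)=1/(32d)$. So for each $u\in\Xi$ there is a state $m_u$ with

$$
g_t(m_u,z)\le1,\qquad|b_t(m_u)-u-b_{t-1}(m)|\le\frac1{4\sqrt d}.
$$

Assign $z$ to the state $m_0$.

Suppose that another quiet point $z'$ is assigned to the same state. Then $g_t(m_0,z')\le1$, and for each $u\in\Xi$,

$$
\begin{aligned}
&2\kappa(z'-z)\cdot\big(b_t(m_u)-b_t(m_0)\big)\\
&\qquad=g_t(m_u,z)-g_t(m_0,z)-g_t(m_u,z')+g_t(m_0,z')\le2.
\end{aligned}
$$

Choose $u$ with $u\cdot(z'-z)\ge|z'-z|/\sqrt d$. The vector $b_t(m_u)-b_t(m_0)$ is within $1/(2\sqrt d)$ of $u$, so $|z'-z|\le2\sqrt d/\kappa$.

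Each state therefore receives at most $C_1$ points, and at most $NC_1\le R^d/2$ points are quiet. Averaging (13) over the grid gives $\bar\Phi_{t-1}-\bar\Phi_t\ge4\kappa-2\kappa=2\kappa$. ∎
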